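# OPTIMAL SAMPLING MATRICES FOR REGENERATIVE IMPORTANCE SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Glynn and Iglehart proposed two regenerative importance sampling estimators for the steady-state mean of a Markov chain. The first weights a whole cycle by its likelihood ratio. The second weights each reward by the likelihood ratio accumulated so far. This paper asks whether the most efficient sampling matrix and return state can be computed when the length of the cycles is charged for. The setting is an explicitly given finite irreducible chain, time-homogeneous Markov sampling, and one unit of effort per transition. For the first estimator, the problem for each return state is convex after a change of variables. The optimum can be found to relative accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$. For the second estimator, it is NP-hard to come within a factor $2^{n^c}$ of the optimum, where $n$ is the number of states and $c$ is any constant. This holds whether or not the return state is prescribed, and whether or not the sampler may make transitions that the original chain cannot.

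## 1. INTRODUCTION

Importance sampling estimates an expectation by simulating under a different probability law and correcting each observation by a likelihood ratio. Its asymptotic efficiency is governed by the product of the variance of an observation and the mean effort needed to generate it (Glynn and Whitt (1992)). In regenerative simulation an observation is a cycle of random length, so a change of law affects both factors.

Glynn and Iglehart (1987) give this product for two steady-state estimators, $r_1$ and $r_2$. They point out that it depends on the return state, and that even the variance alone leads to intractable-looking equations for the best sampling matrix. They end by calling for better ways to select that matrix. We ask whether the best design can be computed, and whether the answer is the same for the two estimators.

One would expect $r_2$, now called the filtered or per-decision estimator (Glasserman (1993), Precup, Sutton, and Singh (2000)), to be the easier case. For positive rewards, filtered estimators have zero-variance samplers that are Markov (Awad, Glynn, and Rubinstein (2013)). Over a finite horizon, their variance can be minimized by backward recursion (Liu et al. (2023)). We show that for finite chains and time-homogeneous Markov samplers, charging for cycle length reverses this expectation. The problem for $r_1$ can be solved in polynomial time, while the problem for $r_2$ is NP-hard even to approximate.

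The closest precedent for the positive result is the convexity of the variance in the natural parameter of an exponential family (Ryu and Boyd (2014)), which takes no account of effort. Badowski (2015) studies the minimization of sample estimates of the effort–variance product over parametric families. Cugini, Atif, and Subasi (2026) optimize such a product over unrestricted sampling distributions, but an unrestricted optimum on cycles need not be Markov. On the negative side, Feinberg (2000) shows that selecting one stationary policy to serve differently discounted criteria is NP-hard. Our reduction also makes one matrix serve two differently weighted sums, although here there are no side constraints and every transition probability is at the sampler's disposal. We know of no earlier global algorithm or hardness result for the two criteria studied here.

Section 2 states the problem. Section 3 proves convexity for $r_1$ and characterizes the optimum, and Section 4 shows how to compute it. Section 5 treats $r_2$, and Section 6 gives an example. The longer proofs are in the Appendix.

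## 2. THE SELECTION PROBLEM FOR DISCRETE-TIME MARKOV CHAINS

Let $P$ be an irreducible transition matrix on a set $S$ of $n$ states, with stationary distribution $\pi$. For $h:S\to\mathbb R$, put $\alpha=\sum_x\pi(x)h(x)$ and $g=h-\alpha$. Let $\Gamma=\{(x,y):P(x,y)>0\}$. Write $\mathcal K$ for the set of transition matrices that are positive on $\Gamma$, and $\mathcal K_0$ for those that also vanish off $\Gamma$.

Choose $K\in\mathcal K$ and a return state $i$. Start the chain at $i$, let $\tau$ be the time of first return, and set

$$L_k=\prod_{j=0}^{k-1}\frac{P(X_j,X_{j+1})}{K(X_j,X_{j+1})},\qquad Y=\sum_{k<\tau}h(X_k),\qquad Z=Y-\alpha\tau .$$

Independent cycles are generated under $K$. The estimator $r_1$ is the ratio of the sample means of $YL_\tau$ and $\tau L_\tau$. The estimator $r_2$ is the ratio of the sample means of $\sum_{k<\tau}h(X_k)L_k$ and $\sum_{k<\tau}L_k$.

With one unit of effort per transition, the variance constants in Theorem 2 of Glynn and Iglehart (1987) are

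$$\sigma_j^2(K,i)=\pi(i)^2\,T(K)\,V_j(K),\qquad j=1,2, \tag{1}$$

where

$$T(K)=E_K\tau,\qquad V_1(K)=E_K(ZL_\tau)^2,\qquad V_2(K)=E_K\Big(\sum_{k<\tau}g(X_k)L_k\Big)^2 .$$

The value $+\infty$ is allowed. When $K=P$, both constants equal the variance constant $\sigma^2$ of ordinary regenerative simulation, which does not depend on $i$ (Crane and Iglehart (1975)). We assume throughout that $\sigma^2>0$. Our problem is:

> Given $P$ and $h$, find $K$ and $i$ for which $\sigma_j^2(K,i)$ is close to its infimum.

In statements about running time, the entries of $P$ and $h$ are rational and written in binary.

A transition outside $\Gamma$ makes the likelihood ratio zero, so one may prefer to abandon the cycle at that point. All our results hold under that convention as well. Our lower bounds on $T$ count no steps after such a transition, and the samplers that we construct lie in $\mathcal K_0$.

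## 3. THE FIRST ESTIMATOR: CONVEXITY

Fix $i$, and let $\Omega$ be the set of cycles from $i$ that are possible under $P$. The idea is to discard the requirement that rows sum to one. For any positive array $A=(A_e:e\in\Gamma)$, let $A(\omega)$ be the product of its entries along a path $\omega$. Define

$$\mathcal T(A)=\sum_{\omega\in\Omega}\tau(\omega)A(\omega),\qquad \mathcal V(A)=\sum_{\omega\in\Omega}\frac{P(\omega)^2Z(\omega)^2}{A(\omega)},\qquad F(A)=\mathcal T(A)\mathcal V(A). \tag{2}$$

For $K\in\mathcal K_0$ we have $F(K)=T(K)V_1(K)$.

An array with $\mathcal T(A)<\infty$ can be turned into a transition matrix by a Doob transform. Let $w(x)$ be the total $A$-weight of the paths of positive length that start at $x$ and stop on first reaching $i$. This is finite, since $w(i)\le\mathcal T(A)$ and every state lies on a cycle. Put $\bar w(i)=1$ and $\bar w(y)=w(y)$ for $y\ne i$. Since $w=A\bar w$, the matrix

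$$K_A(x,y)=A(x,y)\,\bar w(y)/w(x) \tag{3}$$

belongs to $\mathcal K_0$. Along a cycle the factors telescope, giving $K_A(\omega)=A(\omega)/w(i)$. The constant $w(i)$ then cancels in the product (2).

Conversely, if $A$ is the restriction to $\Gamma$ of some $K\in\mathcal K$, then $\mathcal T(A)\le T(K)$ and $\mathcal V(A)=V_1(K)$. We have proved the following.

**Proposition 1.** If $\mathcal T(A)<\infty$, then $\sigma_1^2(K_A,i)=\pi(i)^2F(A)$. Furthermore,

$$\inf_{K\in\mathcal K}\sigma_1^2(K,i)=\inf_{K\in\mathcal K_0}\sigma_1^2(K,i)=\pi(i)^2\inf_A F(A).$$

Now write $A_e=\exp(a_e)$, and let $J_e(\omega)$ count the occurrences of the transition $e$ in $\omega$. Then

$$\Phi(a):=\log F(A)=\log\sum_\omega\tau(\omega)e^{a\cdot J(\omega)}+\log\sum_\omega P(\omega)^2Z(\omega)^2e^{-a\cdot J(\omega)} . \tag{4}$$

By Hölder's inequality both terms are convex on $\mathbb R^\Gamma$. The selection problem is therefore an unconstrained convex program.

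We next determine where $\Phi$ is finite. Call a transition *essential* if it lies on a cycle with $Z\ne0$. Put $C_e=P_e^2/A_e$ for essential $e$, and $C_e=0$ otherwise. For a matrix $B$, let ${}_iB$ be $B$ with column $i$ replaced by zeros, and let $\rho(B)$ be the spectral radius of $B$.

**Proposition 2.**

(a) Every essential transition lies on a cycle with $Z\ne0$ and length at most $4n$.

(b) $\mathcal T(A)<\infty$ if and only if $\rho({}_iA)<1$, and $\mathcal V(A)<\infty$ if and only if $\rho({}_iC)<1$.

(c) For rational data and rational $A$, the value $F(A)\in(0,\infty]$ can be computed exactly in polynomial time.

In particular, the set $\{\Phi<\infty\}$ is open, and (4) may be differentiated term by term there. Setting the gradient to zero gives our first theorem.

**Theorem 1.** Fix $i$. For $K\in\mathcal K_0$ with $\sigma_1^2(K,i)<\infty$, the following are equivalent:

(a) $K$ is a local minimizer of $\sigma_1^2(\cdot,i)$ on $\mathcal K_0$;

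(b) $K$ is a global minimizer of $\sigma_1^2(\cdot,i)$ on $\mathcal K$;

(c) for every $e\in\Gamma$,

$$\frac{E_K\{\tau J_e\}}{E_K\tau}=\frac{E_K\{(ZL_\tau)^2J_e\}}{E_K(ZL_\tau)^2}. \tag{5}$$

At most one such $K$ exists. One exists if and only if every transition in $\Gamma$ is essential.

Condition (5) says that the mean transition counts are the same whether cycles are weighted by their share of the effort or by their share of the variance. Taking $K=P$ gives an exact test of whether any $K\in\mathcal K$ makes $r_1$, with return state $i$, more efficient than ordinary simulation.

## 4. THE FIRST ESTIMATOR: COMPUTING THE OPTIMUM

Convexity does not by itself bound the running time, since $\Phi$ may be infinite on much of the space and its infimum need not be attained. Proposition 2(a) lets us confine the search to a box of polynomial size, and Proposition 2(c) supplies the test needed by the ellipsoid method.

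**Theorem 2.** Given rational $P$, $h$ and $\varepsilon\in(0,1)$, and a state $i$, one can compute a rational $K\in\mathcal K_0$ with

$$\sigma_1^2(K,i)\le(1+\varepsilon)\inf_{K'\in\mathcal K}\sigma_1^2(K',i)$$

in time polynomial in the input length and $\log(1/\varepsilon)$. The same is true of minimization over $K$ and $i$ jointly.

This algorithm computes $\alpha$ along the way, which a simulator could not afford to do. The convex program can, however, be estimated from a pilot run.

Let $\omega_1,\omega_2,\ldots$ be independent cycles generated under some $K^\circ\in\mathcal K_0$, and let $\alpha_m$ be the value of $r_1$ after $m$ cycles. Put

$$\Phi_m(a)=\log\frac1m\sum_{k=1}^m\frac{\tau(\omega_k)e^{a\cdot J(\omega_k)}}{K^\circ(\omega_k)}+\log\frac1m\sum_{k=1}^m\frac{P(\omega_k)^2\big(Y(\omega_k)-\alpha_m\tau(\omega_k)\big)^2e^{-a\cdot J(\omega_k)}}{K^\circ(\omega_k)} .$$

This function is again convex.

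**Proposition 3.** Suppose every transition is essential, and let $K^*$ be the minimizer in Theorem 1. With probability one, $\Phi_m$ has a minimizer for all large $m$, and $K_{\exp(a_m)}\to K^*$ for every choice of minimizers $a_m$. This holds even if $V_1(K^\circ)=\infty$.

## 5. THE SECOND ESTIMATOR: INTRACTABILITY

To see why $r_2$ is different, we use the standard martingale decomposition of a filtered estimator. Let $u$ solve Poisson's equation $u-Pu=g$, and put $u_i=u-u(i)$. Define

$$v(x)=\sum_{y:(x,y)\in\Gamma}\frac{P(x,y)^2u_i(y)^2}{K(x,y)}-\big(Pu_i(x)\big)^2 . \tag{6}$$

This is the variance of $L_1u_i(X_1)$ under $K$ when $X_0=x$. Call $P(\gamma)^2/K(\gamma)$ the *weight* of a path $\gamma$ in $\Gamma$. Let $G(x)$ be the total weight of the paths from $i$ to $x$ that do not return to $i$, with $G(i)=1$.

**Proposition 4.** For $K\in\mathcal K$, we have $V_2(K)=\sum_xG(x)v(x)$, with the convention $\infty\cdot0=0$.

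Two kinds of row will matter. Suppose first that $P(x,y)u_i(y)=Uq(y)$ for all successors $y$ of $x$, where $q$ is a probability vector. Then $q$ is the usual zero-variance row, and

$$v(x)=U^2\Big\{\sum_y\frac{(q(y)-K(x,y))^2}{K(x,y)}+1-\sum_yK(x,y)\Big\}\ \ge\ U^2\max_y\big(q(y)-K(x,y)\big)^2, \tag{7}$$

where $y$ ranges over the successors. For large $U$, every efficient sampler must keep this row close to $q$.

Suppose next that $x$ has two equally likely successors, at which $u_i$ equals $1$ and $0$. If the first is sampled with probability $k$, then $v(x)=(1/k-1)/4$. The logarithm of this expression is strictly concave in $\log k$, in contrast with (4). The sampler can keep $k$ near one and pay almost nothing, however large $G(x)$ is. It can make $k$ small, and so avoid the work that lies beyond $x$, only if $G(x)$ is small. These alternatives are enough to encode satisfiability.

**Theorem 3.** Given an instance of 3-SAT and a positive integer $R$ written in binary, one can construct in polynomial time a rational irreducible $P$, a rational $h$, a state $0$ and a rational $\beta>0$ with the following properties. The number of states is linear in the size of the formula and does not depend on $R$.

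(a) If the formula is satisfiable, then $\sigma_2^2(K,0)\le\beta$ for some $K\in\mathcal K_0$.

(b) If $\sigma_2^2(K,i)\le R\beta$ for some $K\in\mathcal K$ and $i\in S$, then $i=0$, and a satisfying assignment can be read off from $K$.

Since 3-SAT is NP-complete (Garey and Johnson (1979)) and $R$ may have polynomially many digits, we obtain the following.

**Corollary.** For each fixed $c>0$, it is NP-hard to approximate $\inf_{K,i}\sigma_2^2(K,i)$ within a factor $2^{n^c}$, or to find a pair $(K,i)$ that achieves this factor. This is true with $K$ ranging over either $\mathcal K$ or $\mathcal K_0$. It remains true when the return state is prescribed.

The class $\mathcal K$ lets the sampler end a cycle at any state with any probability less than one. The hardness therefore persists when state-dependent Russian roulette is available.

## 6. A NUMERICAL EXAMPLE AND CONCLUSIONS

Let $S=\{0,1\}$, let every entry of $P$ equal $1/2$, and take $h(x)=x$ and $i=0$. Here $T(P)V_j(P)=1$, so $T(K)V_j(K)$ is the ratio $\sigma_j^2/\sigma^2$.

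The cycle of length $k$ has probability $2^{-k}$ and $Z=(k-2)/2$. Write $a=A(0,0)$, $b=A(0,1)A(1,0)$ and $c=A(1,1)$. For $1/4<c<1$,

$$F(A)=\frac1{16}\Big(a+\frac{b(2-c)}{(1-c)^2}\Big)\Big(\frac1a+\frac{c(4c+1)}{b(4c-1)^3}\Big).$$

We minimize over $a/b$ exactly and over $c$ numerically, and then apply (3). This gives

$$K^*\approx\begin{bmatrix}0.60&0.40\\0.35&0.65\end{bmatrix},\qquad \sigma_1^2(K^*,0)/\sigma^2\approx0.77 .$$

For the second estimator, put $k=K(0,1)$ and $c=K(1,1)>1/4$. Proposition 4 gives

$$\frac{\sigma_2^2(K,0)}{\sigma^2}=\frac14\Big(1+\frac k{1-c}\Big)\Big(\frac{3c}{k(4c-1)}-1\Big).$$

As $k\uparrow1$ this decreases to $(2-c)/(16c-4)$, which decreases to $1/12$ as $c\uparrow1$. Thus the estimator that is hard to optimize in general can offer much the larger gain.

Two limitations should be kept in mind. Theorem 2 is polynomial in the number of states, and says nothing about chains that are described implicitly. Theorem 3 is a worst-case result whose instances involve widely separated scales. It leaves open whether $r_2$ can be optimized efficiently for structured models such as birth–death chains.

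## APPENDIX

**Proof of Proposition 2.** (a) Take a shortest cycle $\omega$ that contains $e$ and has $Z(\omega)\ne0$, and mark one occurrence of $e$. If the length exceeds $4n$, then either the part before the mark or the part after it has at least $2n$ transitions. That part contains two non-overlapping closed walks, both avoiding $i$. Deleting the first, the second, or both gives shorter cycles through $e$, each of which must have $Z=0$. Additivity of $Z$ then gives $Z(\omega)=0$, a contradiction.

(b) We have $\mathcal V(A)=\sum_\omega C(\omega)Z(\omega)^2$ and $|Z|\le\tau\max|g|$, so $\rho({}_iC)<1$ implies finiteness.

If $\rho({}_iC)\ge1$, the Perron–Frobenius theorem gives a state $x\ne i$ with $\sum_\gamma C(\gamma)=\infty$. The sum is over closed walks at $x$ that avoid $i$ and use only essential transitions. Fix a cycle $\omega$ through $x$ with $Z(\omega)\neq0$, and fix one of its visits to $x$.

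If $g$ sums to zero along every $\gamma$, then inserting the walks $\gamma$ at that visit shows that $\mathcal V(A)=\infty$. Otherwise fix $\gamma_0$ with sum $z\ne0$. For each $\gamma$, inserting either $\gamma$ or $\gamma\gamma_0$ gives a cycle with $|Z|\ge|z|/2$. No cycle arises more than twice, so again $\mathcal V(A)=\infty$. The claim for $\mathcal T$ follows by the same insertion, since $\tau\ge1$.

(c) A non-negative matrix $B$ has $\rho(B)<1$ exactly when $I-B$ has a non-negative inverse; see Proposition 8 of Glynn and Iglehart (1987). If $\rho({}_iB)<1$, then

$$\sum_\omega B(\omega)=\big[(I-{}_iB)^{-1}B(\cdot,i)\big](i).$$

Multiply each $B(x,y)$ by $\exp\{\theta_1+\theta_2g(x)+\theta_3I((x,y)=e)\}$ and differentiate at $\theta=0$. This expresses the corresponding sums with factors $\tau$, $Z^2$ and $Z^2J_e$ through a bounded number of rational matrix operations. The transition $e$ is essential exactly when $\sum_\omega P(\omega)Z(\omega)^2J_e(\omega)>0$. We can therefore form $C$, test the conditions in (b), and evaluate $F(A)$. ∎

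**Proof of Theorem 1.** The map $A\mapsto K_A$ is continuous where $\rho({}_iA)<1$, and it fixes each member of $\mathcal K_0$. By Proposition 1, (a) therefore implies that $\log K$ is a local minimizer of $\Phi$, and so a global one. This gives (b), and (b) clearly implies (a).

The difference between the two sides of (5) is $\partial\Phi/\partial a_e$ at $\log K$. Hence (b) and (c) are equivalent by convexity.

Suppose $K,K'\in\mathcal K_0$ are both minimizers, and put $A_e=(K_eK'_e)^{1/2}$. The Cauchy–Schwarz inequality gives $\mathcal T(A)^2\le\mathcal T(K)\mathcal T(K')$, and likewise for $\mathcal V$. Minimality forces equality, so $K(\omega)/K'(\omega)$ is constant on $\Omega$. The two cycle laws then coincide, and $K=K'$.

If $e$ is not essential, the right side of (5) is zero and the left side is positive, so there is no minimizer. If every transition is essential, choose for each $e$ a cycle $\omega$ through $e$ with $Z(\omega)\neq0$. On the set $\{K\in\mathcal K_0:F(K)\le F(P)\}$ we have $\mathcal V(K)\le F(P)$, and hence

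$$K_e\ge K(\omega)\ge P(\omega)^2Z(\omega)^2/F(P). \tag{A1}$$

Since $F$ is lower semicontinuous by Fatou's lemma, this set is compact and the minimum is attained. ∎

**Proof of Theorem 2.** We use the following result from Section 4.3 of Grötschel, Lovász, and Schrijver (1988). Let $\mathcal B$ be a compact convex set, given with a ball that it contains and a ball that contains it. Let $\mathcal B^{+\delta}$ be its closed $\delta$-neighborhood, and $\mathcal B^{-\delta}$ the set of centers of $\delta$-balls contained in it. Suppose that for rational $y$ and $\delta>0$ one can, in polynomial time, correctly assert either $y\in\mathcal B^{+\delta}$ or $y\notin\mathcal B^{-\delta}$. Then one can find in polynomial time a rational point of $\mathcal B^{+\delta}$ at which a given linear function exceeds its minimum over $\mathcal B^{-\delta}$ by at most $\delta$.

Below, "poly" denotes a fixed polynomial in the input length and $\log(1/\varepsilon)$. Let $p$ be the smallest positive entry of $P$, let $d$ be a common denominator of the values of $g$, and put

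$$F_0=F(P),\qquad \kappa=\min\{p,\ p^{8n}/(d^2F_0)\},\qquad H=\kappa^{-n},\qquad \eta=\varepsilon/(100nH^3).$$

These numbers have polynomial length. By Proposition 2(a), each essential transition lies on a cycle with $P(\omega)^2Z(\omega)^2\ge\kappa F_0$. Since $\sigma^2>0$, there is at least one such cycle. Keeping only its terms in (2) gives $F(A)\ge\kappa F_0$ for all $A$.

*Step 1: a bounded search region.* Let $K\in\mathcal K_0$ satisfy $F(K)\le F_0$. By (A1), $K_e\ge\kappa$ for essential $e$. Also $\mathcal V(K)\ge\kappa F_0$, so $T(K)\le1/\kappa$.

Let $B$ be $K$ with its inessential entries replaced by zero. A state with a non-zero row in $B$ can be reached from $i$ by at most $n-1$ essential transitions. Its mean time to reach $i$ under $K$ is therefore at most $\kappa^{-(n-1)}T(K)\le H$. Thus $G_B=(I-{}_iB)^{-1}$ has maximum row sum $\|G_B\|\le H$.

Let $A$ agree with $K$ on essential transitions and equal $\eta$ on the rest of $\Gamma$. Then $\mathcal V(A)=\mathcal V(K)$. Since $n\eta H\le1/2$, the resolvent series for $G_A=(I-{}_iA)^{-1}$ converges and gives

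$$G_A\ge0,\qquad \|G_A\|\le2H,\qquad \|G_A-G_B\|\le2n\eta H^2 .$$

As $\mathcal T(A)=[G_A^2A(\cdot,i)](i)$, and similarly for $B$, we get

$$\mathcal T(A)\le\mathcal T(B)+7n\eta H^3\le(1+\varepsilon/10)\,T(K).$$

Restricting $A$ to $[\eta,1]^\Gamma$ therefore raises $\inf F$ by a factor of at most $1+\varepsilon/10$.

*Step 2: the convex body.* Let

$$\mathcal B=\{(a,\lambda):\ \log\eta\le a_e\le\log2\ \text{ for all }e,\quad \Phi(a)\le\lambda\le\log(20F_0)\}.$$

This set is compact and convex, and it lies in a ball of radius poly.

If $\max_e|a_e-\log P_e|\le\delta$, then $\mathcal T(e^a)\le E_P\tau e^{\delta\tau}$ and $\mathcal V(e^a)\le E_PZ^2e^{\delta\tau}$. Under $P$, the probability that $\tau>kn$ is at most $(1-p^n)^k$. Hence $E_P\tau^3e^{\delta\tau}\le2^{\rm poly}$ for $\delta\le p^n/(2n)$. Using $e^{\delta\tau}\le1+\delta\tau e^{\delta\tau}$ and $E_PZ^2\ge\kappa F_0$, we find that $F(e^a)\le4F_0$ for some $\delta=2^{-\rm poly}$. Thus $\mathcal B$ contains a ball of radius $r=2^{-\rm poly}$ about a rational approximation $y_0$ to $(\log P,\log(8F_0))$.

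*Step 3: the membership test.* Points outside the enclosing ball are rejected at once. For any other $y$, choose rational $A$ and $t$ such that $y'=(\log A,\log t)$ is within $\delta$ of $y$. By Proposition 2(c) we can decide exactly whether $y'\in\mathcal B$. If it is, then $y\in\mathcal B^{+\delta}$. If not, then $y\notin\mathcal B^{-\delta}$.

*Step 4: optimization.* Apply the quoted result to the last coordinate. By convexity, moving a point of $\mathcal B^{+\delta}$ a fraction $2\delta/r$ of the way toward $y_0$ puts it in $\mathcal B^{-\delta}$. Apply this observation both to a true minimizer and to the point returned.

For a suitable $\delta=2^{-\rm poly}$, rounding now gives a rational $A$ with $\log F(A)$ at most $\varepsilon/10$ above the minimum of $\lambda$ on $\mathcal B$. By Step 1, $F(A)\le(1+\varepsilon)\inf F$. We output $K_A$, which requires the solution of one linear system. For the joint problem, repeat this for each $i$ and keep the best pair. ∎

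**Proof of Proposition 3.** Let $\Lambda$ be the subspace of those $a$ for which $a\cdot J$ is constant on $\Omega$. Adding a member of $\Lambda$ to $a$ changes none of $\Phi$, $\Phi_m$ and $K_{\exp(a)}$. By Theorem 1, $\Phi$ has a unique minimizer $a^*$ on $\Lambda^\perp$.

Since every transition is essential, Proposition 2(b) gives $\sum_\omega\tau(\omega)^2P(\omega)^2e^{-a\cdot J(\omega)}<\infty$ wherever $\Phi(a)<\infty$. Also $\alpha_m\to\alpha$ almost surely, and $|(Y-\alpha_m\tau)^2-Z^2|$ is at most a constant times $|\alpha_m-\alpha|\tau^2$. The strong law therefore gives $\Phi_m\to\Phi$ almost surely on a countable dense subset of the open set $\{\Phi<\infty\}$.

For convex functions, such convergence is uniform on compact subsets (Rockafellar (1970), Theorem 10.8). On any small sphere about $a^*$ in $\Lambda^\perp$, we thus eventually have $\Phi_m>\Phi_m(a^*)$. By convexity, the minimizers of $\Phi_m$ on $\Lambda^\perp$ then exist and lie inside the sphere. Continuity of (3) completes the proof. ∎

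**Proof of Proposition 4.** The variable $D=\sum_{k<\tau}g(X_k)L_k$ is integrable under $K$. Since $u_i(x)=E_P\{\sum_{k<\tau}g(X_k)\mid X_0=x\}$,

$$D_k:=E_K\{D\mid X_0,\ldots,X_k\}=\sum_{j<k\wedge\tau}g(X_j)L_j+L_{k\wedge\tau}u_i(X_{k\wedge\tau}).$$

Here $D_0=0$. On $\{\tau>k\}$, the increment $D_{k+1}-D_k=L_{k+1}u_i(X_{k+1})-L_kPu_i(X_k)$ has conditional variance $L_k^2v(X_k)$. By Jensen's inequality and Fatou's lemma,

$$E_KD^2=\lim_kE_KD_k^2=E_K\sum_{k<\tau}L_k^2v(X_k)=\sum_xG(x)v(x).\qquad∎$$

**Proof of Theorem 3.** By padding, assume that the formula has $N$ variables and $N$ clauses, each with three occurrences of literals. Put $M=c_0NR$ and $U=M^{150}$, where $c_0$ is a sufficiently large absolute integer. The positive constants $c_1,c_2,\ldots$ below are absolute and do not depend on $c_0$.

*Construction.* We describe a directed multigraph in which each arc has a probability $p$ and a label. The chain has one state for each node and one *midpoint* state for each arc. From a node it moves to the midpoint of an outgoing arc with probability $p$, and from there to the head of that arc.

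Set $u(0)=0$, set $u=U$ at all other nodes, and let $u$ at a midpoint be the label of its arc. Take $h=u-Pu$. Then $\alpha=0$ and $u$ solves Poisson's equation.

The following nodes each have two outgoing arcs of probability $1/2$.

- The *noise node* $\nu$ has two arcs to $0$, with labels $1$ and $-1$.
- For each literal $\ell$, a *switch* $s_\ell$ has arcs to $s'_\ell$ and to $0$, both with label $0$.
- For each occurrence $o$ of a literal in a clause, a *gate* $t_o$ has an arc to $t'_o$ with label $1$ and an arc to $0$ with label $0$.

The remaining nodes are $0$, the $s'_\ell$, the $t'_o$, and two delay nodes $d_1,d_2$. We call them *locked*. Each of their outgoing arcs carries a pair $(p,q)$ and has label $Uq/p$.

| Type | Arcs | $p$ | $q$ |
|---|---|---|---|
| cost | $0\to s_x,\ s'_x\to s_{\bar x},\ s'_{\bar x}\to d_1$, for each variable $x$ | $M^{-9}$ | $M^{-1}$ |
| cost | $0\to t_{o_1},\ t'_{o_1}\to t_{o_2},\ t'_{o_2}\to t_{o_3},\ t'_{o_3}\to d_2$, for each clause $(o_1,o_2,o_3)$ | $M^{-9}$ | $M^{-1}$ |
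| variance | $0\to s_\ell$ for each literal $\ell$, and $s'_\ell\to t_o$ for each occurrence $o$ of $\ell$ | $M^{-9}$ | $M^{-16}$ |
| noise | $0\to\nu$ | $1/4$ | $1/4$ |
| delay | $d_1\to d_1$ | $1-M^{-15}$ | $1-M^{-15}$ |
| delay | $d_2\to d_2$ | $1-M^{-6}$ | $1-M^{-6}$ |
| low loop | $0\to0$ | $1/4$ | $M^{-9}$ |
| high loop | $0\to0$ | $M^{-10}$ | $M^{-1}$ |

Each locked node has one further arc to $0$, which brings the sums of $p$ and of $q$ to one.

For a sampler $K$, let $k_\ell$ be the probability of entering the arc $s_\ell\to s'_\ell$ from its tail, and define $k_o$ in the same way for $t_o\to t'_o$. When $i=0$, (6) gives

$$v(s_\ell)=0,\qquad v(t_o)=(1/k_o-1)/4,\qquad v(\nu)\ge1. \tag{A2}$$

*Proof of (a).* Fix a satisfying assignment, and choose one true occurrence in each clause. Define $K\in\mathcal K_0$ as follows.

- Use $q$ at locked nodes, and use $P$ at $\nu$ and at midpoints.
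- Put $k_\ell=1/2$ for true literals and $k_\ell=M^{-13}$ for false ones.
- Put $k_o=M^{-3}$ for chosen occurrences and $k_o=1-M^{-10}$ for the others.

A cycle makes a bounded number of steps before it ends or reaches a delay node. The mean remaining times from $d_1$ and $d_2$ are $2M^{15}$ and $2M^6$. The probability of using any variance arc is at most $5NM^{-16}\le M^{-15}$. Without such an arc, $d_1$ is reached with probability at most $NM^{-3}M^{-13}\le M^{-15}$, and $d_2$ with probability at most $NM^{-4}M^{-3}\le M^{-6}$. Hence $T(K)$ is bounded by an absolute constant.

By (7) and (A2), $v$ vanishes except at $\nu$ and at the gates, and $G(\nu)v(\nu)=1/4$. There are at most ten paths from $0$ to each gate. We claim that each contributes at most $1/M$ to $\sum_xG(x)v(x)$.

A cost arc has weight $M^{-17}$ and a variance arc has weight $M^{-2}$. A path meets at most one false switch, which contributes a factor of at most $M^{13}$. It meets at most one chosen gate, which contributes at most $M^3$, whether it is passed or is the endpoint. All other switch and gate factors are at most one. A path with a cost arc therefore contributes at most $M^{-17+13+3}=1/M$.

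A path with no cost arc has the form $0\to s_\ell\to s'_\ell\to t_o$. If $o$ is chosen, then $\ell$ is true and the contribution is at most $M^{-4}M^3$. Otherwise $v(t_o)\le M^{-10}$, and the contribution is at most $M^{-4}M^{13}M^{-10}$. This proves the claim.

Thus $V_2(K)\le1/4+30N/M$, and $T(K)V_2(K)\le c_1$ for some integer $c_1$. We take $\beta=c_1\pi(0)^2$.

*Proof of (b).* With $c_0\ge c_1$, the hypothesis gives $\sigma_2^2(K,i)\le M\pi(0)^2$.

From the table, every state can be reached from $0$ along a path of $P$-probability at least $M^{-35}$. Every state leads to $0$ along a path of probability at least $M^{-15}$. Any two states are therefore joined by a simple path of probability at least $M^{-50}$. It follows that $\pi(i)\ge M^{-50}\pi(0)$ and that $G(x)\ge M^{-100}$ for all $x$. By Proposition 4,

$$v(x)\le T(K)\,v(x)\le M^{201}\qquad\text{for all }x. \tag{A3}$$

Let $\epsilon(x)$ be the $K$-probability that the step from $x$ either enters $i$ or lies outside $\Gamma$. Applying the Cauchy–Schwarz inequality to (6), and using $1/(1-\epsilon)\ge1+\epsilon$, gives

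$$v(x)\ge\epsilon(x)\big(P|u_i|(x)\big)^2+4\,Pu_i^+(x)\,Pu_i^-(x). \tag{A4}$$

The low and high loops have labels $4M^{-9}U$ and $M^9U$. At every other state, $u$ lies either in $[M^{-7}U,M^8U]$ or in $\{-1,0,1\}$. We first exclude each $i\ne0$.

*Case 1: $u(i)\in[M^{-7}U,M^8U]$.* The high loop gives $Pu_i^+(0)\ge U/(2M)$, and the low loop gives $Pu_i^-(0)\ge M^{-7}U/8$. By (A4), $v(0)\ge M^{-9}U^2$, which contradicts (A3).

*Case 2: $i$ is the midpoint of the low or high loop.* Then $|u_i(y)|\ge M^{-9}U$ for all $y\ne i$, and $P(x,i)\le1/4$ for all $x$. By (A4), $v(x)\ge\epsilon(x)M^{-20}U^2$ for all $x$. Comparison with a geometric variable gives $T(K)\ge1/\max_x\epsilon(x)$. Again (A3) is contradicted.

*Case 3: $u(i)\in\{-1,0,1\}$ and $i\ne0$.* Let $y$ be the midpoint of the low loop. Since $v(0)$ is a variance,

$$v(0)\ge K(0,y)\Big(\frac{P(0,y)u_i(y)}{K(0,y)}-Pu_i(0)\Big)^2 .$$

Here $Pu_i(0)\ge U-1$ and $P(0,y)u_i(y)\le M^{-9}U+1$. If $K(0,y)\ge1/16$, then $v(0)\ge U^2/64$, contrary to (A3). Hence $K(0,y)<1/16$, and the low loop has weight greater than one.

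This loop avoids $i$, as does the arc $0\to\nu$, so $G(\nu)=\infty$. At the two successors of $\nu$, one value of $u_i$ is non-negative, the other is non-positive, and they are not both zero. Thus $v(\nu)>0$ and $V_2(K)=\infty$, a contradiction.

We conclude that $i=0$, so that $T(K)V_2(K)\le M$. Since $T(K)\ge1$ and $V_2(K)\ge G(\nu)v(\nu)\ge1/16$,

$$T(K)\le16M,\qquad V_2(K)\le M. \tag{A5}$$

By (7) and (A3), the row of each locked node is within $M^{-49}$ of $q$. Inequality (7) also applies to any midpoint whose successor is not $0$, with $q$ a point mass. Such a midpoint therefore moves to its successor with probability at least $1-M^{-49}$. In particular, the mean remaining times from $d_1$ and $d_2$ are at least $M^{15}/2$ and $M^6/2$.

Following the cost arcs of a variable, or of a clause, now gives

$$T(K)\ge c_2M^{12}k_xk_{\bar x},\qquad T(K)\ge c_2M^2k_{o_1}k_{o_2}k_{o_3}.$$

By (A5),

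$$k_xk_{\bar x}\le c_3M^{-11},\qquad k_{o_1}k_{o_2}k_{o_3}\le c_3/M<1/8. \tag{A6}$$

In each clause we may thus select an occurrence $o$ with $k_o\le1/2$. By (A2), $v(t_o)\ge1/4$. If $\ell$ is its literal, the path $0\to s_\ell\to s'_\ell\to t_o$ along two variance arcs shows that $V_2(K)\ge c_4M^{-4}/k_\ell$. By (A5), $k_\ell\ge c_4M^{-5}$.

If both $x$ and $\bar x$ were selected, we would have $k_xk_{\bar x}\ge c_4^2M^{-10}$, which contradicts (A6) for large $c_0$. The selected literals are therefore consistent, and setting them true satisfies every clause. ∎
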